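\documentclass[a4paper,oneside,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{^{\intercal}}
\newcommand{\DH}{\Delta\mathcal{H}}

\title{Hysteresis in Peng's Maximum Principle and Non-optimal Fixed Points of Successive Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} This paper asks whether the method of successive approximations (MSA) built on Peng's maximum principle must reach the global minimum when a finite control domain acts on the diffusion. We assume regular data, bounded and uniformly elliptic dynamics, and that the diffusion matrices of any two actions differ by a matrix of full rank. Unless the second-order adjoint process of an optimal feedback coincides with the Hessian of the value function, every cost in an interval above the minimum is attained, in the weak formulation, by a control that satisfies Peng's principle exactly. No spike variation of length $\varepsilon$ improves such a control by more than $Ce^{-c/\varepsilon}$. Controls adapted to the Brownian motion approach the same costs with vanishing residual. All this happens whenever the optimal feedback switches transversally at one point. For linear-quadratic systems with a state-independent diffusion satisfying the same conditions, either the MSA is exact after one iteration or it has a continuum of non-optimal fixed points. Convex data do not help: a global convergence statement of Ji and Xu fails for every non-convex compact control domain.

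\vspace{0.2cm}
\textbf{MSC2020 subject classification:} 93E20, 49K45, 49M05, 60H30

\section{Introduction}

The method of successive approximations (MSA) turns the maximum principle into an algorithm. One solves the state equation, solves the adjoint equation, and moves the control towards a minimizer of the Hamiltonian (see \cite{CL} for deterministic systems and \cite{JL,JX,KSS,SS} for stochastic ones). The iteration stops at a control that satisfies the principle, so its global convergence depends on whether the principle is sufficient. This question is least understood when the control enters the diffusion and takes values in a non-convex set such as $\{0,1\}$.

To be specific, consider the minimization of
\begin{equation}\label{cost}
J(u)=\E\left[\Phi(X(T))+\int_0^T f(t,X(t),u(t))\dd t\right]
\end{equation}
over $U$-valued controls, subject to
\begin{equation}\label{state}
\dd X(t)=b(t,X(t),u(t))\dd t+\sigma(t,X(t),u(t))\dd W(t),\qquad X(0)=x_0\in\R^n .
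\end{equation}
Let $J^*$ be the infimum and $H=p\cdot b+\langle q,\sigma\rangle+f$ the Hamiltonian. Let $(p,q)$ and $P$ be the first- and second-order adjoint processes of $u$. For $v\in U$ put $\hat\sigma=\sigma(t,X(t),v)-\sigma(t,X(t),u(t))$ and
\begin{align}
\DH^u(t,v)&=H(t,X(t),p(t),q(t),v)-H(t,X(t),p(t),q(t),u(t))+\tfrac12\tr\{\hat\sigma\T P(t)\hat\sigma\},\label{DH}\\
\mu(u)&=\E\int_0^T\min_{v\in U}\DH^u(t,v)\,\dd t\leqslant0 .\label{mu}
\end{align}
We call $u$ an \emph{extremal} if $\mu(u)=0$. Peng's maximum principle \cite{Peng} says that optimal controls are extremals.

The modified MSA of Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} (see also \cite{SS}) secures descent by adding a penalty to $H$, and a large penalty creates artificial fixed points. Ji and Xu \cite{JX} dispensed with the penalty by minimizing (\ref{DH}) and changing the control on a short time interval. Their algorithm is designed to drive $\mu(u^m)$ to zero. They state that, for convex data and an arbitrary compact $U$, the cost then tends to $J^*$, and they give the rate $m^{-1/2}$ for a linear-quadratic class. The passage from $\mu$ to $J$ appeals to a sufficiency theorem of Zhou \cite{Zhou98}. Ji and Liu \cite{JL} have since used the same corrected Hamiltonian on convex domains.

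There are two reasons to hope that extremals are optimal. One is convexity of the data, which is enough when $U$ is convex too (\cite{YZ}, Chapter 3, Section 5). The other is ellipticity. It gives uniqueness for large classes of forward-backward equations \cite{Delarue}, and global convergence of feedback gradient flows without convexity in the state \cite{ZL}.

Our main result is that, for finite $U$, both hopes fail in a systematic way. We do more than exhibit a bad problem: we show that each individual problem has non-optimal extremals unless it is degenerate in a precise sense. The mechanism is the following. Let $V$ be the value function and $\psi_v\geqslant0$ the amount by which the action $v$ misses the minimum in the Bellman equation. Along an optimal trajectory,
\begin{equation}\label{margin}
\DH^u(t,v)=\psi_v+\tfrac12\tr\{\hat\sigma\T(P-V_{xx})\hat\sigma\},\qquad P-V_{xx}\geqslant0 .
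\end{equation}
These relations, and the fact that the last inequality can be strict, go back to Zhou \cite{Zhou91} (see \cite{YZ}, Chapter 5). The last term in (\ref{margin}) favours the action currently in use. It thus acts like the penalty of the modified MSA, and it does not vanish at the optimum. One can keep an action slightly beyond the point where it stops being optimal, and the maximum principle does not notice.

We prove the following results. The first two need Assumption \ref{assum}: $U$ is finite, the data are regular, the dynamics are bounded and uniformly elliptic, and $\sigma(t,x,u)-\sigma(t,x,v)$ has rank $n$ for $u\neq v$. For $n=1$ the rank condition only says that different actions have different diffusion coefficients.
\begin{itemize}
\item If $P\not\equiv V_{xx}$ for the optimal feedback of Section \ref{sec-value}, the costs of extremals in the weak formulation fill an interval above $J^*$ (Theorem \ref{thm-main}). No spike of length $\varepsilon$ improves the extremals we construct by more than $Ce^{-c/\varepsilon}$, so spike expansions of higher order cannot detect them either. Among controls adapted to $W$, $\mu(u^k)\to0$ does not imply $J(u^k)\to J^*$.
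\item The hypothesis holds for every initial state if the optimal feedback switches transversally at one point. When $b,\sigma,f$ depend only on $u$, it holds unless a constant control is optimal (Theorem \ref{thm-criteria}).
\item For linear-quadratic systems with finite $U$ and an elliptic $\sigma(t,u)$ satisfying the rank condition, an explicit criterion separates two cases. Either the first iterate is optimal, or there is a continuum of non-optimal extremals (Theorem \ref{thm-lq}).
\item Every non-convex compact $U$ admits a scalar convex problem on which the algorithm stalls at cost $1$ while $J^*$ is as small as we please (Proposition \ref{prop-any}). Hence Theorem 3.6 and Corollary 3.9 of \cite{JX} do not hold for non-convex domains.
\end{itemize}
The weak formulation is used because the closed-loop equation has a discontinuous diffusion coefficient. When that equation has pathwise uniqueness, as in Example \ref{ex}, our extremals are adapted to $W$. We do not determine which other initial guesses lead the algorithm to them.

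Section 2 fixes the setting and collects the known results that we use. Section 3 constructs the extremals, proves the criteria, and ends with two examples.

\section{Preliminaries}

\subsection{Basic settings}

For matrices, $\langle A,B\rangle=\tr\{AB\T\}$ and $|A|^2=\langle A,A\rangle$. The open ball of radius $R$ about $x$ is $B_R(x)$. We write $\|\cdot\|_\gamma$ for the parabolic H\"older norm of order $\gamma$. Thus $\|w\|_{2+\alpha}$ bounds $w,w_x,w_t,w_{xx}$, the $\alpha$-H\"older constants of $w_t,w_{xx}$ for the distance $|x-y|+|t-s|^{1/2}$, and the $\frac{1+\alpha}2$-H\"older constant of $w_x$ in time. The positive constants $C,c$ may change between lines.

A \emph{basis} is a filtered probability space satisfying the usual conditions, with a $d$-dimensional Brownian motion $W$ for its filtration $(\mathcal F_t)$. A \emph{weak control} is a progressively measurable $U$-valued process on some basis. The class $\mathcal U[0,T]$, which is the one used in \cite{JX}, consists of the controls for which the filtration is generated by $W$. For a stopping time $\theta$ we write $\E_\theta=\E[\,\cdot\,|\mathcal F_\theta]$.

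\subsection{Problem formulation}

\begin{assumption}\label{assum}
(i) $U$ is finite. The functions $b,\sigma,f,\Phi$ are twice differentiable in $x$ and, with these derivatives, continuous in $(t,x)$. The derivatives $b_x,\sigma_x$ and all second derivatives are bounded, and the latter are Lipschitz in $x$ uniformly in $t$.

(ii) $b$ and $\sigma$ are bounded, and $\sigma\sigma\T\geqslant\lambda I_n$ for some $\lambda>0$. The functions $b$, $\sigma$ and $f/(1+|x|^2)$ are Lipschitz in $t$ uniformly in $x$.

(iii) $\sigma(t,x,u)-\sigma(t,x,v)$ has rank $n$ for all $(t,x)$ and $u\neq v$.
\end{assumption}

Let $\sigma^1,\dots,\sigma^d$ be the columns of $\sigma$. With coefficients evaluated along $(X,u)$, the adjoint equations of a weak control are
\begin{align}
\dd p&=-H_x\,\dd t+q\,\dd W+\dd M,\label{adj1}\\
\dd P&=-\Big\{b_x\T P+Pb_x+\sum_{i}\big[(\sigma_x^i)\T P\sigma^i_x+(\sigma_x^i)\T Q^i+Q^i\sigma_x^i\big]+H_{xx}\Big\}\dd t+\sum_iQ^i\dd W^i+\dd N,\label{adj2}
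\end{align}
with $p(T)=\Phi_x(X(T))$ and $P(T)=\Phi_{xx}(X(T))$. The martingales $M,N$ are orthogonal to $W$ and vanish for $u\in\mathcal U[0,T]$. These equations have unique solutions, whose usual $L^m$ norms are bounded uniformly in the control for every $m\geqslant2$ (\cite{EPQ}, Section 5). We define $\DH^u$ and $\mu(u)$ by (\ref{DH}) and (\ref{mu}).

The algorithm of \cite{JX}, which we call the MSA from now on, chooses a minimizer $v^m(t)$ of $\DH^{u^m}(t,\cdot)$. It sets $u^{m+1}=v^m$ on a dyadic interval $E$ and $u^{m+1}=u^m$ elsewhere. Shorter and shorter intervals are tried, starting from $[0,T]$, until
\begin{equation}\label{accept}
J(u^{m+1})-J(u^m)\leqslant\frac{|E|}{2T}\,\mu(u^m).
\end{equation}
We resolve ties in favour of $u^m(t)$. Then every extremal is a fixed point.

For a stopping time $\theta$ and an $\mathcal F_\theta$-measurable $y$, let $X^{\theta,y}$ solve the state equation on $[\theta,T]$ from $X(\theta)+y$ with the \emph{same control process} $u$. Put
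\[
\mathcal J_\theta(y)=\E_\theta\left[\Phi(X^{\theta,y}(T))+\int_\theta^Tf(s,X^{\theta,y}(s),u(s))\dd s\right].
\]
Let $\Xi_\theta$ solve $\dd\Xi=b_x\Xi\,\dd s+\sum_i\sigma^i_x\Xi\,\dd W^i$ with $\Xi_\theta(\theta)=I_n$. It is invertible, and $\sup_s|\Xi_\theta(s)^{\pm1}|$ have bounded conditional moments of every order.

\begin{lemma}\label{lem-taylor}
Let Assumption \ref{assum} hold. For $|y|\leqslant1$,
\[
\big|\mathcal J_\theta(y)-\mathcal J_\theta(0)-p(\theta)\cdot y-\tfrac12y\T P(\theta)y\big|\leqslant C(1+|X(\theta)|)|y|^3 .
\]
\end{lemma}

\begin{proof}
This is the computation in \cite{YZ}, Chapter 5, Section 4. Let $Y_1=\Xi_\theta y$. Let $Y_2$ solve the same linear equation from $0$, with additional drift $\frac12b_{xx}[Y_1,Y_1]$ and additional diffusion $\frac12\sigma_{xx}[Y_1,Y_1]$. Since the second derivatives are Lipschitz, $X^{\theta,y}-X-Y_1-Y_2$ is $O(|y|^3)$ in every conditional $L^m$ norm. Expand the cost to second order. It\^o's formula for $p\cdot(Y_1+Y_2)+\frac12Y_1\T PY_1$ identifies the terms of order one and two. The martingales $M,N$ contribute nothing because they are orthogonal to $W$.
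\end{proof}

\subsection{The value function and an optimal feedback}\label{sec-value}

Let $V(t,x)$ be the value function over controls adapted to $W$, so that $J^*=V(0,x_0)$. Set
\[
\mathcal G(t,x,p,P,v)=p\cdot b(t,x,v)+\tfrac12\tr\{\sigma(t,x,v)\T P\sigma(t,x,v)\}+f(t,x,v).
\]
We use three classical facts, which hold under Assumption \ref{assum}.

\begin{itemize}
\item[(F1)] (Evans--Krylov theory \cite{Krylov87,Wang}.) There is $\alpha\in(0,1)$ such that $\|V\|_{2+\alpha}\leqslant C(1+|x|^2)$ on $[0,T]\times B_1(x)$ for every $x$. The functions
\[
\psi_v(t,x)=V_t+\mathcal G(t,x,V_x,V_{xx},v)
\]
satisfy the Bellman equation $\min_{v\in U}\psi_v=0$.

\item[(F2)] (Markov selection \cite{Krylov73} and the Krylov--Safonov estimate \cite{KS}.) For every Borel feedback $\mathbf u$, the equation
\begin{equation}\label{closed}
\dd X=b(s,X,\mathbf u(s,X))\dd s+\sigma(s,X,\mathbf u(s,X))\dd W,\qquad X(t)=x,
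\end{equation}
has a strong Markov family $(\mathbb P_{t,x})$ of weak solutions. For Borel $g$ of polynomial growth, $\E_{t,x}\,g(X(s))$ is continuous in $(t,x)\in[0,s)\times\R^n$.

\item[(F3)] (Support theorem; \cite{Bass}, Section I.8.) An It\^o process with bounded coefficients and uniformly elliptic diffusion stays within $\epsilon$ of a given Lipschitz path from its starting point with probability at least $c>0$. Here $c$ depends only on $\epsilon$, the path, the horizon and the bounds on the coefficients.
\end{itemize}

By (F1) and It\^o's formula, every weak control satisfies
\begin{equation}\label{Z}
Z_\theta(y):=\mathcal J_\theta(y)-V(\theta,X(\theta)+y)=\E_\theta\int_\theta^T\psi_{u(s)}(s,X^{\theta,y}(s))\dd s\geqslant0 .
\end{equation}
In particular, weak controls have the same infimum $J^*$.

Fix an action $a$ with $\psi_a(0,x_0)=0$. List $U$ with $a$ first, and let $\mathbf u(t,x)$ be the first action $v$ with $\psi_v(t,x)=0$. Fix any family $(\mathbb P_{t,x})$ as in (F2). We recover the driving noise as $\dd W=\sigma^+(\dd X-b\,\dd s)+(I_d-\sigma^+\sigma)\dd B$, where $\sigma^+=\sigma\T(\sigma\sigma\T)^{-1}$ and $B$ is an independent Brownian motion, and we use the filtration of $(X,B)$. We call this the \emph{optimal feedback}. Along it, $Z_\theta(0)=0$.

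By Lemma \ref{lem-taylor}, $P(\theta)$ is determined by the conditional law of $(X,W-W(\theta))$ after $\theta$. Along the optimal feedback we therefore have $P(\theta)=\mathbf P(\theta,X(\theta))$, for a Borel function $\mathbf P$ of linear growth. The central object of the paper is
\[
D(t,x)=\mathbf P(t,x)-V_{xx}(t,x).
\]
Note that $D(T,\cdot)=0$.

\section{Non-optimal extremals}

\begin{theorem}\label{thm-main}
Let Assumption \ref{assum} hold and suppose that $D\not\equiv0$. Then there is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$, some weak control $u$ with $J(u)=J^*+\delta$ has the following properties.
\begin{itemize}
\item[(i)] $\mu(u)=0$. Thus $u$ satisfies Peng's principle and is a fixed point of the MSA.
\item[(ii)] There are $C,c>0$ such that $J(v)\geqslant J(u)-Ce^{-c/\varepsilon}$ for every control $v$ on the same basis that equals $u$ outside a time interval of length $\varepsilon$.
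\item[(iii)] There are $u^k\in\mathcal U[0,T]$ with $\mu(u^k)\to0$ and $J(u^k)\to J^*+\delta$.
\item[(iv)] If pathwise uniqueness holds for (\ref{closed}) from every $(t,x)$, then $u$ can be taken in $\mathcal U[0,T]$.
\end{itemize}
\end{theorem}

The proof takes the next two subsections, in which Assumption \ref{assum} is in force.

\subsection{The gap between the second-order adjoint and the Hessian}

\begin{lemma}\label{lem-D}
$D$ is positive semidefinite and continuous on $[0,T)\times\R^n$. Along the optimal feedback, $p=V_x$, $q=V_{xx}\sigma$, and (\ref{margin}) holds.
\end{lemma}

\begin{proof}
Since $Z_\theta\geqslant0$ and $Z_\theta(0)=0$, Lemma \ref{lem-taylor} and (F1) give $p(\theta)=V_x(\theta,X(\theta))$, $D\geqslant0$, and
\begin{equation}\label{Zexp}
\big|Z_\theta(y)-\tfrac12y\T D(\theta,X(\theta))y\big|\leqslant C(1+|X(\theta)|^2)|y|^{2+\alpha}.
\end{equation}
For $|y|>1$ this bound follows from quadratic growth.

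By (F1), the increment of $V_x(t,X(t))$ over a time step $h$ is $V_{xx}\Delta X+O(h^{(1+\alpha)/2}+|\Delta X|^{1+\alpha})$, locally uniformly. The covariation of $p$ and $W$ is therefore $\int V_{xx}\sigma\,\dd t$, so $q=V_{xx}\sigma$. Substituting in (\ref{DH}) gives
\begin{equation}\label{alg}
\DH^u(t,v)=\psi_v-\psi_{u(t)}+\tfrac12\tr\{\hat\sigma\T(P-V_{xx})\hat\sigma\},
\end{equation}
and $\psi_{u(t)}=0$. This is (\ref{margin}).

Under $\mathbb P_{t,x}$ the drift in (\ref{adj2}) has $L^2$ norm at most $C(1+|x|)$. Hence
\[
|\mathbf P(t,x)-\E_{t,x}\mathbf P(s,X(s))|\leqslant C(1+|x|)\sqrt{s-t}.
\]
By (F2), the oscillation of $\mathbf P$ at the point $(t,x)$ is at most $C(1+|x|)\sqrt{s-t}$ for every $s>t$. So it is zero.
\end{proof}

\begin{lemma}\label{lem-spread}
Suppose $D\not\equiv0$ and put $t^*=\sup\{s:D(s,\cdot)\not\equiv0\}$. Then $t^*>0$, $\tr D>0$ everywhere on $[0,t^*)\times\R^n$, and $\psi_a$ does not vanish identically on this set.
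\end{lemma}

\begin{proof}
Continuity gives $t^*>0$ and $D(t^*,\cdot)=0$. Let $t<s\leqslant T$. By (\ref{Z}),
\[
Z_t(hy)=\E_{t,x}Z_s\big(X^{t,hy}(s)-X(s)\big)+\E_{t,x}\int_t^s\psi_{u(r)}(r,X^{t,hy}(r))\dd r .
\]
Multiply by $2/h^2$ and let $h\to0$. Using (\ref{Zexp}) we obtain
\begin{equation}\label{prop}
y\T D(t,x)y=\E_{t,x}\big[y\T\Xi_t(s)\T D(s,X(s))\Xi_t(s)y\big]+\lim_{h\to0}\frac2{h^2}\E_{t,x}\int_t^s\psi_{u(r)}(r,X^{t,hy}(r))\dd r .
\end{equation}
If $t<t^*$, there is $s>t$ such that $D(s,\cdot)\neq0$ on a ball. By (F3), $X(s)$ lies in that ball with positive probability. Since $\Xi_t(s)$ is invertible and the limit in (\ref{prop}) is nonnegative, $D(t,x)\neq0$.

Suppose $\psi_a=0$ on $[0,t^*)\times\R^n$. Then $\mathbf u=a$ there, and both terms on the right of (\ref{prop}) vanish for $s=t^*$. This contradicts $D(t,x)\neq0$.
\end{proof}

\subsection{Construction of the extremals}

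Suppose $D\not\equiv0$. By Lemma \ref{lem-spread} we can choose $t_1<t^*$ and $R$ such that $\psi_a\not\equiv0$ on $[0,t_1)\times B_R(x_0)$. For $0<r\leqslant1$ put
\[
\mathcal C_r=[0,r^2t_1)\times B_{rR}(x_0),\qquad\eta(r)=\sup_{\mathcal C_r}\psi_a,\qquad r_0=\inf\{r:\eta(r)>0\}.
\]
The function $\eta$ is continuous, and $\psi_a(0,x_0)=0$. So $r_0<1$, and $\eta(r)\downarrow0$ as $r\downarrow r_0$.

Let $u^r$ be the weak control that uses the action $a$ until the exit time $\tau=\tau_r$ of $(t,X(t))$ from $\mathcal C_r$, and the optimal feedback afterwards. From time $\tau$ on, its adjoint processes are those of Lemma \ref{lem-D}. The next proposition describes them before $\tau$. It is essential that the estimate is pointwise, because a bound in $L^2$ would give only an approximate extremal.

\begin{proposition}\label{prop-adj}
Let $r\in(r_0,1]$ and $\widetilde D(t)=\E_t[\Xi_t(\tau)\T D(\tau,X(\tau))\Xi_t(\tau)]$. For $t<\tau$, the adjoint processes of $u^r$ satisfy
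\begin{equation}\label{key}
|p-V_x|+|q-V_{xx}\sigma|+|P-V_{xx}-\widetilde D|\leqslant C\sqrt{\eta(r)},
\end{equation}
where $C$ does not depend on $r$. Moreover, for $t\leqslant\tau$, $P(t)$ is a continuous function of $(t,X(t))\in\overline{\mathcal C_r}$, which equals $\mathbf P$ on the top and the lateral boundary.
\end{proposition}

\begin{proof}
All coefficients are evaluated at the action $a$, and $L$ is the corresponding generator. Write $\eta=\eta(r)$ and $\beta=\alpha/2$.

\emph{Step 1: a smoother substitute for $V$.} Fix a smooth, compactly supported $\chi$ with $\chi=1$ on $B_{R+1}(x_0)$, and let $F=\chi\min\{\psi_a,2\eta\}$. Then $|F|\leqslant C\eta$ and $\|F\|_\alpha\leqslant C$, so $\|F\|_\beta\leqslant C\sqrt\eta$. Let $w$ solve $w_t+Lw=-F$ on $[0,T]\times\R^n$ with $w(T,\cdot)=0$. Schauder's estimate gives
\begin{equation}\label{w}
\|w\|_{2+\beta}\leqslant C\sqrt\eta .
\end{equation}
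On a neighbourhood of $\overline{\mathcal C_r}$ we have $F=\psi_a$, so $\widehat V=V+w$ solves the linear equation $\widehat V_t+L\widehat V+f=0$ there. Interior regularity puts $\widehat V_x$ and $\widehat V_{xx}$ in the parabolic Sobolev space $W^{1,2}_{m,\mathrm{loc}}$ for all $m<\infty$. Differentiate the equation once and twice in $x$, and apply the It\^o--Krylov formula. On $[0,\tau]$ we find that $(\widehat V_x,\widehat V_{xx}\sigma)$ satisfies (\ref{adj1}), and that $\widehat V_{xx}$ satisfies (\ref{adj2}) with this pair in $H_{xx}$. It remains to correct the values at time $\tau$.

\emph{Step 2: the first-order adjoint.} Let $\pi:\overline{\mathcal C_r}\to\R^n$ solve
\begin{equation}\label{pi}
\pi_t+L\pi+b_x\T\pi+\sum_i(\sigma_x^i)\T\pi_x\sigma^i=0\quad\text{in }\mathcal C_r,
\end{equation}
with $\pi=-w_x$ on the top and the lateral boundary. We claim that $\pi$ exists, that $\pi$ and $\pi_x$ are continuous on $\overline{\mathcal C_r}$, and that
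\begin{equation}\label{pibound}
|\pi|+|\pi_x|\leqslant C\sqrt\eta .
\end{equation}
To see this, pass to the unknown $r^{-1}[\pi(r^2t,x_0+rx)+w_x(0,x_0)]$. It solves a system of the same form on a fixed cylinder. The coefficients are bounded and the leading ones are Lipschitz, uniformly in $r\leqslant1$. By (\ref{w}), the source is bounded by $C\sqrt\eta$, and the boundary data $\varphi$ satisfy $\|\varphi\|_{1+\beta}\leqslant C\sqrt\eta$.

First solve the scalar equations given by the principal part, with data $\varphi$. The global $C^{1+\beta}$ estimate (\cite{Lieberman}, Chapter VI) bounds the $\|\cdot\|_{1+\beta}$ norm of the solution by $C\|\varphi\|_{1+\beta}$. The remainder has zero boundary data and a source bounded by $C\sqrt\eta$. Its components are coupled only through lower-order terms, so the scalar $W^{1,2}_m$ theory (\cite{Lieberman}, Chapter VII) applies by contraction on short time intervals. Taking $m>n+2$ bounds the remainder and its gradient. Scaling back proves the claim.

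By (\ref{pi}) and the It\^o--Krylov formula, $(\pi,\pi_x\sigma)$ solves the homogeneous form of (\ref{adj1}). At time $\tau$ we have $\widehat V_x+\pi=V_x=p(\tau)$. By uniqueness,
\[
p=\widehat V_x+\pi,\qquad q=(\widehat V_{xx}+\pi_x)\sigma\qquad\text{on }[0,\tau).
\]

\emph{Step 3: the second-order adjoint.} The difference $P-\widehat V_{xx}$ equals $D-w_{xx}$ at time $\tau$. It solves (\ref{adj2}) with $H_{xx}$ replaced by $S=\sum_j\pi^jb^j_{xx}+\sum_{i,j}(\pi_x\sigma)^{ji}\sigma^{ji}_{xx}$. It\^o's formula gives
\[
P(t)-\widehat V_{xx}(t,X(t))=\E_t\left[\Xi_t(\tau)\T(D-w_{xx})(\tau,X(\tau))\Xi_t(\tau)+\int_t^\tau\Xi_t(s)\T S\,\Xi_t(s)\dd s\right].
\]
Now (\ref{key}) follows from (\ref{w}) and (\ref{pibound}). The right-hand side is a Feynman--Kac functional with continuous data, for an elliptic diffusion with Lipschitz coefficients. The exit time of this diffusion from $\mathcal C_r$ depends continuously, in probability, on the starting point in $\overline{\mathcal C_r}$. This proves the last assertion.
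\end{proof}

To return to the Brownian filtration we need the following lemma. Approximation in law is not enough, since $\mu$ involves conditional expectations.

\begin{lemma}\label{lem-strong}
For every weak control $u$ and $\epsilon>0$ there is $u'\in\mathcal U[0,T]$ with $|J(u')-J(u)|\leqslant\epsilon$ and $\mu(u')\geqslant\mu(u)-\epsilon$.
\end{lemma}

\begin{proof}
The $L^m$ stability estimates for (\ref{state}), (\ref{adj1}) and (\ref{adj2}) show that two operations change $J$ and $\mu$ only slightly, uniformly in the basis and the control:
\begin{itemize}
\item[(A)] changing the control on a set of small $\dd t\otimes\dd\mathbb P$ measure;
\item[(B)] replacing $b,\sigma,f$ by zero on a set of times of small measure.
\end{itemize}
By (A) we may assume that $u=u_k$ on the intervals $[t_k,t_{k+1})$ of a finite partition, with $u_0$ deterministic. Reduce the filtration to the one generated by $(W,u)$. The adjoint equations are linear, with coefficients adapted to this filtration, so $p,q,P$ are replaced by their conditional expectations. Since $\min_v\DH^u(t,v)$ is concave in $(p,q,P)$, $\mu$ does not decrease.

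Next take independent uniform variables $\xi_k$, $k\geqslant1$, independent of $W$, and reveal $\xi_k$ at time $t_k$. Use $\xi_k$ to draw $u_k$ from its conditional law given $W|_{[0,t_k]}$ and $u_0,\dots,u_{k-1}$. This reproduces the law of $(W,u)$. The conditional law of its future still depends only on its own past, so $J$ and $\mu$ are unchanged.

Let $I=\bigcup_{k\geqslant1}[t_k-h,t_k]$ and $W^I=\int\mathbf 1_{I^c}\dd W$. As $h\downarrow0$, the $\sigma$-fields generated by $W^I$ increase to those generated by $W$. By (A), for small $h$ we may assume that $u_k$ is a function of $W^I|_{[0,t_k]}$ and $\xi_1,\dots,\xi_k$. Apply (B) on $I$. The increments of $W$ on $I$ now play no role, and $\DH^u=0$ on $I$. We may therefore replace each $\xi_k$ by a uniformly distributed function of $W(t_k)-W(t_k-h)$, and the filtration by that of $W$, without changing $J$ or $\mu$. Undoing (B) gives $u'$.
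\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Fix $t_2\in(t_1,t^*)$ and let $K=[0,t_2]\times\overline{B_{R+1}(x_0)}$. On $K$ we have $\tr D\geqslant c$ by Lemmas \ref{lem-D} and \ref{lem-spread}. By Assumption \ref{assum}(iii), we also have $\hat\sigma\hat\sigma\T\geqslant cI_n$ there for distinct actions. Since $\tr\{\Xi\T D\Xi\}\geqslant|\Xi^{-1}|^{-2}\tr D$, Jensen's inequality gives $\tr\widetilde D\geqslant c$. Hence there is $\kappa>0$, independent of $r$, such that for distinct actions
\begin{equation}\label{kappa}
\tfrac12\tr\{\hat\sigma\T D\hat\sigma\}\geqslant2\kappa\ \text{ on }K,\qquad\tfrac12\tr\{\hat\sigma\T\widetilde D\hat\sigma\}\geqslant2\kappa\ \text{ before }\tau .
\end{equation}

\emph{Property (i).} After $\tau$ we have $\DH^{u^r}\geqslant0$ by (\ref{margin}). Before $\tau$, (\ref{key}), (\ref{kappa}) and the algebra leading to (\ref{alg}) give, for $v\neq a$,
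\[
\DH^{u^r}(t,v)\geqslant\psi_v-\psi_a+2\kappa-C\sqrt{\eta(r)}\geqslant2\kappa-\eta(r)-C\sqrt{\eta(r)} .
\]
This is at least $\kappa$ for all $r$ in some interval $(r_0,r_1]$. For these $r$, $\mu(u^r)=0$.

\emph{The costs.} By (\ref{Z}),
\[
J(u^r)-J^*=\E\int_0^{\tau_r}\psi_a(t,X(t))\dd t .
\]
This is at most $T\eta(r)$, and it is positive for $r>r_0$ by (F3). It is continuous in $r$, because an elliptic diffusion leaves a closed ball as soon as it reaches the boundary. So it takes every value in $(0,\delta_0]$, where $\delta_0=J(u^{r_1})-J^*$.

\emph{Property (ii).} Fix $u=u^r$ with $r\in(r_0,r_1]$, and let $v=u$ outside $[s,s+\varepsilon]$. It suffices to treat small $\varepsilon\leqslant t_2-t_1$. On $\{\tau\leqslant s\}$ the control $u$ is conditionally optimal from time $s$, so we may replace $v$ by $u$ there and put $\rho=s$. On $\{\tau>s\}$, put
\[
\rho=(s+\varepsilon)\wedge\inf\{t\geqslant s:|X(t)-X(s)|+|X^v(t)-X(s)|\geqslant\ell\},
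\]
where $X^v$ is the state under $v$ and $\ell\in(0,1)$ is chosen below. The coefficients are bounded, so $\mathbb P(\tau>s,\ \rho<s+\varepsilon)\leqslant Ce^{-c/\varepsilon}$. By the Cauchy--Schwarz inequality, replacing $v$ by $u$ after $\rho$ changes $J(v)$ by at most $Ce^{-c/\varepsilon}$. We show that the modified control satisfies $J(v)\geqslant J(u)$.

Put $Y=X^v-X$ and $\nu=\E\int_s^\rho\mathbf 1_{\{v\neq u\}}\dd t$. On $[s,\rho]$ we have $|Y|\leqslant\ell$, and $\E\sup_{[s,\rho]}|Y|^2\leqslant C\nu$. On $[s,\rho)$ we have $(t,X(t))\in K$, so $p,q,P$ are bounded and $\DH^u(t,v(t))\geqslant\kappa\mathbf 1_{\{v\neq u\}}$. The continuity statements in Lemma \ref{lem-D} and Proposition \ref{prop-adj} give $|P(t)-P(s)|\leqslant\omega$ on $[s,\rho]$, where $\omega$ is deterministic and tends to $0$ with $\ell+\varepsilon$. By Lemma \ref{lem-taylor} at time $\rho$,
\[
J(v)-J(u)\geqslant\E\left[\int_s^\rho[f(t,X^v,v)-f(t,X,u)]\dd t+p(\rho)\cdot Y(\rho)+\tfrac12Y(\rho)\T P(s)Y(\rho)\right]-C(\ell+\omega)\nu .
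\]
Apply It\^o's formula to $p\cdot Y+\frac12Y\T P(s)Y$. The expectation above becomes
\[
\E\int_s^\rho\Big[\DH^u(t,v(t))+O\big((|Y|+\omega)\mathbf 1_{\{v\neq u\}}+|Y|^2\big)\Big]\dd t .
\]
Hence $J(v)-J(u)\geqslant[\kappa-C(\ell+\omega+\varepsilon)]\nu$, with $C$ independent of $\ell$ and $\varepsilon$. This is nonnegative once $\ell$ and $\varepsilon$ are small.

\emph{Properties (iii) and (iv).} The first follows from (i) and Lemma \ref{lem-strong}. Under pathwise uniqueness, $u^r$ is adapted to $W$ by the Yamada--Watanabe theorem. As in Lemma \ref{lem-strong}, reducing the filtration does not decrease $\mu$.
\end{proof}

\subsection{Criteria for a gap and the linear-quadratic dichotomy}

We now show that $D\equiv0$ is exceptional. Call $(s,z)\in(0,T]\times\R^n$ a \emph{transversal switching point} if, for every $v\in U$, there are a nonempty open cone $\mathcal K_v$ and $c>0$ such that
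\[
\psi_v(s,z+y)\geqslant c|y|\quad\text{for all small }y\in\mathcal K_v .
\]
In words, each action loses optimality at a linear rate in some directions from $z$. This is automatic for actions that are not optimal at $(s,z)$. No regularity of the switching surface is required.

\begin{theorem}\label{thm-criteria}
Let Assumption \ref{assum} hold. Then $D\not\equiv0$, and the conclusions of Theorem \ref{thm-main} hold, in each of the following cases:
\begin{itemize}
\item[(a)] there is a transversal switching point;
\item[(b)] $b,\sigma,f$ depend only on $u$, and no constant control is optimal.
\end{itemize}
\end{theorem}

\begin{proof}
Work under $\mathbb P_{t,x}$, with $0<t<s\leqslant T$ and $h=s-t$. Constants may depend on $x$. By optimality, $\E V(s,X(s))-V(t,x)=-\E\int_t^sf\,\dd r$. For $0<\epsilon<t$, apply It\^o's formula to $V(r-\epsilon,X(r))$. Since $\psi_v\geqslant0$ and the coefficients are Lipschitz in time,
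\[
\E V(s-\epsilon,X(s))-V(t-\epsilon,x)\geqslant-\E\int_t^sf\,\dd r-C\epsilon h .
\]
Subtract, divide by $\epsilon$ and let $\epsilon\to0$. This gives
\begin{equation}\label{Vt}
\E V_t(s,X(s))\leqslant V_t(t,x)+Ch,
\end{equation}
with $C=0$ if the coefficients do not depend on time.

(a) Suppose $D\equiv0$, so that $P=V_{xx}$ along the trajectory. By (F1),
\[
\E|P(s)-P(t)|^2+\E|p(s)-p(t)|^2\leqslant Ch^\alpha .
\]
It\^o's isometry in (\ref{adj2}) yields $\E\int_t^s|Q|^2\dd r\leqslant Ch^\alpha+Ch\,\E\int_t^s|Q|^2\dd r$. For small $h$, therefore, $\E\int_t^s|Q|\dd r\leqslant Ch^{(1+\alpha)/2}$. Taking expectations in (\ref{adj1}) and (\ref{adj2}),
\[
|\E p(s)-p(t)|+|\E P(s)-P(t)|\leqslant Ch^{(1+\alpha)/2}.
\]
For fixed $v$, the function $\mathcal G$ is affine in $(p,P)$. The increments of its coefficients from $(t,x)$ to $(s,X(s))$ have mean $O(h)$ and $L^2$ norm $O(\sqrt h)$. So the expected increment of $\mathcal G(r,X,p,P,v)$ over $[t,s]$ is $O(h^{(1+\alpha)/2})$. Adding (\ref{Vt}), we obtain
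\begin{equation}\label{flat}
\E\psi_v(s,X(s))\leqslant\psi_v(t,x)+Ch^{(1+\alpha)/2}.
\end{equation}
Now let $(s,z)$ be a transversal switching point. Take $x=z$ and $v=\mathbf u(s-h,z)$, so that $\psi_v(t,x)=0$. The cone $\mathcal K_v$ contains a closed ball that misses the origin. By (F3) and Brownian scaling, $h^{-1/2}(X(s)-z)$ lies in this ball with probability at least $c$. Hence the left side of (\ref{flat}) is at least $c\sqrt h$, uniformly over the finitely many $v$. This is a contradiction for small $h$.

(b) Here $p$ and $P$ are martingales and $\mathcal G$ has constant coefficients. So (\ref{Vt}) with $s=T$ and $C=0$ gives
\[
\psi_v(t,x)+\tfrac12\tr\{\sigma(v)\T D(t,x)\sigma(v)\}\geqslant\E_{t,x}\psi_v(T,X(T)).
\]
Suppose $D\equiv0$ and take $v=\mathbf u(t,x)$. Then $\psi_v(T,\cdot)\equiv0$ by (F3). In other words, $v$ minimizes $\mathcal G(\Phi_x,\Phi_{xx},\cdot)$ at every point. The cost-to-go of the constant control $v$ is a Gaussian convolution of $\Phi$ plus a function of time. Convolution preserves these inequalities, so that cost-to-go solves the Bellman equation. Thus the constant control $v$ is optimal, contrary to the hypothesis.
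\end{proof}

\begin{remark}
At $s=T$, condition (a) can be read from the data. Put $\gamma_v(x)=\mathcal G(T,x,\Phi_x,\Phi_{xx},v)$, so that $\psi_v(T,\cdot)=\gamma_v-\min_u\gamma_u$. Then (a) holds if the $\gamma_v$ are differentiable at some $z$ and two of the minimizing ones have different gradients there. Suppose the data are smooth, and add constants $c_v$ to $f(\cdot,\cdot,v)$. By Sard's theorem and the connectedness of $\R^n$, for almost every $(c_v)$ either (a) holds or one action minimizes $\gamma_v(x)$ for all $x$.
\end{remark}

We turn to the linear-quadratic class of \cite{JX}, enlarged by allowing the control to enter the drift:
\[
b=b_1(t)x+b_2(t,u),\quad\sigma=\sigma(t,u),\quad f=\tfrac12x\T G(t)x+g(t,u),\quad\Phi=\tfrac12x\T\Gamma x .
\]
The matrices $G,\Gamma$ are symmetric and all coefficients are Lipschitz in $t$. For every control, $P$ is the solution of $\dot P+b_1\T P+Pb_1+G=0$ with $P(T)=\Gamma$.

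\begin{theorem}\label{thm-lq}
In this setting let $U$ be finite. Let $\sigma(t,u)$ and $\sigma(t,u)-\sigma(t,v)$ have rank $n$ for all $t$ and $u\neq v$.
\begin{itemize}
\item[(a)] If $P(t)b_2(t,u)$ is independent of $u$ for every $t$, then $J(u)-J^*=-\mu(u)$ for every control. The first iterate of the MSA is optimal, whatever the initial guess.
\item[(b)] Otherwise the conclusions of Theorem \ref{thm-main} hold for every $x_0$.
\end{itemize}
\end{theorem}

\begin{proof}
For two controls on one basis let $Y=X^v-X^u$, and let $(p,q)$ be the adjoint of $u$. It\^o's formula for $p\cdot Y$, and then for $Y\T PY$, gives
\begin{align}
J(v)-J(u)&=\E\int_0^T[H(t,X^u,p,q,v)-H(t,X^u,p,q,u)]\dd t\notag\\
&\qquad+\tfrac12\E\Big[Y(T)\T\Gamma Y(T)+\int_0^TY\T GY\dd t\Big]\label{lq1}\\
&=\E\int_0^T\Big[\DH^u(t,v(t))+Y\T P\big(b_2(t,v)-b_2(t,u)\big)\Big]\dd t .\notag
\end{align}
In case (a) the last term vanishes. The pointwise minimizer $v$ of $\DH^u$ is then optimal, and $J(v)-J(u)=\mu(u)$. So $v$ passes the test (\ref{accept}) with $E=[0,T]$.

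For (b), let $\dot\Theta=b_1\Theta$ with $\Theta(0)=I_n$, and use $\Theta^{-1}X$ as the state. The adjoint processes become $\Theta\T p$, $\Theta\T q$ and $\Theta\T P\Theta$. This preserves $J$, $\DH$, the rank conditions and the condition in (a). We may thus assume $b_1=0$, and then Assumption \ref{assum} holds. Suppose $D\equiv0$. Then $V=\frac12x\T P(t)x+k(t)\cdot x+l(t)$, so $\psi_u(t,\cdot)$ is affine with gradient $\dot k(t)+P(t)b_2(t,u)$. Since $\psi_u\geqslant0$, this gradient vanishes for every $u$, and we are in case (a). Hence $D\not\equiv0$ in case (b).
\end{proof}

\begin{remark}
In the class for which \cite{JX} gives the rate $m^{-1/2}$, $b_2$ does not depend on $u$, so the argument for case (a) applies. By contrast, the problem
\[
\dd X=u\,\dd t+(1+\epsilon u)\dd W,\qquad U=\{0,1\},\qquad J(u)=\E X(T)^2,
\]
is in case (b) for all $\epsilon>0$, $T>0$ and $x_0$. For $G,\Gamma\geqslant0$, what convexity does give, by (\ref{lq1}), is
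\[
J(u)-J^*\leqslant-\mu(u)+\tfrac12\int_0^T\max_{v,v'\in U}\big|P(t)^{1/2}(\sigma(t,v)-\sigma(t,v'))\big|^2\dd t .
\]
For $\epsilon=0$ every extremal is therefore optimal. So Assumption \ref{assum}(iii) cannot simply be dropped.
\end{remark}

The following example is uniformly elliptic, has convex data, and lies entirely within the Brownian framework of \cite{JX}.

\begin{example}\label{ex}
Let $n=d=1$, $U=\{0,1\}$, $b=0$ and $\sigma=1+u$. Choose $\Phi$ with $\Phi''=(\tanh x)^+$, and let
\[
f(t,x,u)=2x^2+2(u^2-u)-2u\tanh x-2(T-t)(1+3u).
\]
Assumption \ref{assum} holds and $\Phi$ is convex. On $\R\times[0,1]$ we have $f_{xx}\geqslant2$, $f_{uu}=4$ and $|f_{xu}|\leqslant2$, so $f$ is uniformly convex in $(x,u)$. Substitution in the Bellman equation gives
\[
V(t,x)=\Phi(x)+2(T-t)x^2,\qquad\psi_0=\tfrac12(\tanh x)^+,\qquad\psi_1=2(\tanh x)^- .
\]
Every $(s,0)$ with $s>0$ is a transversal switching point. The closed-loop diffusion coefficient equals $1$ for $x<0$ and $2$ for $x>0$, so pathwise uniqueness holds by Nakao's theorem \cite{Nakao}. Thus, for all $T$ and $x_0$, the class $\mathcal U[0,T]$ contains an optimal control. It also contains fixed points of the MSA with every cost in an interval $(J^*,J^*+\delta_0]$.
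\end{example}

Theorem \ref{thm-main} gives no lower bound on $\delta_0$. Without ellipticity, an elementary construction shows that the loss can be almost the whole cost, for every non-convex domain.

\begin{proposition}\label{prop-any}
Let $U\subset\R^k$ be compact and not convex, and let $\epsilon>0$. There is a scalar problem with $b,\sigma$ affine in $u$ and independent of $(t,x)$, and with $J(u)=\E X(T)^2$, for which $J^*<\epsilon$ and a constant control of cost $1$ is a fixed point of the MSA.
\end{proposition}

\begin{proof}
Take $z$ in the convex hull of $U$ but not in $U$. Let $a\in U$ be nearest to $z$, and put $\xi=a-z$. Then $2\xi\cdot(v-a)+|v-a|^2\geqslant0$ for all $v\in U$. Since $\xi\cdot(z-a)<0$, some $v_1\in U$ satisfies $\xi\cdot(v_1-a)<0$. With $d=k$, consider
\[
\dd X=\xi\cdot(u-a)\dd t+2(u-a)\cdot\dd W,\qquad X(0)=1 .
\]
For $u\equiv a$ we have $X=1$, $p=2$, $q=0$ and $P=2$. Hence
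\[
\DH^u(t,v)=2\xi\cdot(v-a)+4|v-a|^2\geqslant3|v-a|^2 .
\]
So $a$ is the unique minimizer, and the MSA stays at $u\equiv a$, with cost $1$. On the other hand, use $v_1$ until $X$ reaches $0$, and $a$ afterwards. This control costs at most
\[
\E\Big[\big((1+T\,\xi\cdot(v_1-a)+2(v_1-a)\cdot W(T))^+\big)^2\Big],
\]
which is less than $\epsilon$ for large $T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bass} R.~F. Bass, \emph{Diffusions and Elliptic Operators}, Springer, New York, 1998.

\bibitem{CL} F.~L. Chernousko and A.~A. Lyubushin, Method of successive approximations for solution of optimal control problems, \emph{Optimal Control Appl. Methods} 3 (1982), 101--114.

\bibitem{Delarue} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process. Appl.} 99 (2002), 209--286.

\bibitem{EPQ} N. El Karoui, S. Peng and M.~C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

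\bibitem{JL} S. Ji and X. Liu, Soft-update MSA for nonconvex stochastic optimal control: theory and algorithms, arXiv:2610.30585.

\bibitem{JX} S. Ji and R. Xu, Global convergence of successive approximations for non-convex stochastic optimal control problems, arXiv:2207.01876.

\bibitem{KSS} B. Kerimkulov, D. \v{S}i\v{s}ka and {\L}. Szpruch, A modified MSA for stochastic control problems, \emph{Appl. Math. Optim.} 84 (2021), 3417--3436.

\bibitem{Krylov73} N.~V. Krylov, On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes, \emph{Math. USSR-Izv.} 7 (1973), 691--709.

\bibitem{Krylov87} N.~V. Krylov, \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}, Reidel, Dordrecht, 1987.

\bibitem{KS} N.~V. Krylov and M.~V. Safonov, An estimate of the probability that a diffusion process hits a set of positive measure, \emph{Soviet Math. Dokl.} 20 (1979), 253--255.

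\bibitem{Lieberman} G.~M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, Singapore, 1996.

\bibitem{Nakao} S. Nakao, On the pathwise uniqueness of solutions of one-dimensional stochastic differential equations, \emph{Osaka J. Math.} 9 (1972), 513--518.

\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.

\bibitem{SS} D. Sethi and D. \v{S}i\v{s}ka, The modified MSA, a gradient flow and convergence, arXiv:2212.05784.

\bibitem{Wang} L. Wang, On the regularity theory of fully nonlinear parabolic equations: II, \emph{Comm. Pure Appl. Math.} 45 (1992), 141--178.

\bibitem{YZ} J. Yong and X.~Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.

\bibitem{ZL} M. Zhou and J. Lu, A policy gradient framework for stochastic optimal control problems with global convergence guarantee, arXiv:2302.05816.

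\bibitem{Zhou91} X.~Y. Zhou, A unified treatment of maximum principle and dynamic programming in stochastic controls, \emph{Stochastics Stochastics Rep.} 36 (1991), 137--161.

\bibitem{Zhou98} X.~Y. Zhou, Stochastic near-optimal controls: necessary and sufficient conditions for near-optimality, \emph{SIAM J. Control Optim.} 36 (1998), 929--947.

\end{thebibliography}

\end{document}
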